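\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{classification}{Classification Theorem}

\newcommand{\FPT}{\textnormal{\textbf{FPT}}}
\newcommand{\W}[1]{\textnormal{\textbf{W}[#1]}}
\newcommand{\SAS}{SAS$^+$}
\newcommand{\BP}{\textnormal{\textsc{Bounded \SAS\ Planning}}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\eps}{\varepsilon}

\title{The Parameterized Complexity of Bounded \SAS\ Planning --\\
A Short Proof of the PUBS Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\"ackstr\"om, Chen, Jonsson, Ordyniak and Szeider classified \SAS\
planning, parameterized by plan length, under all combinations of the
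restrictions P, U, B and S. The problem is fixed-parameter tractable with P,
\W{1}-complete with U but not P, and \W{2}-complete with neither. We give a
short proof of the whole classification. All three upper bounds are read off
one classical description of plans: whatever an action destroys and a later
action needs must be restored in between. Neither first-order model checking
nor a partial-order planner is used. We also simplify the \W{1}-hardness
proof, still with at most one precondition and one effect per action.
\end{abstract}

\section{Introduction}

B\"ackstr\"om and Klein (1991) introduced four syntactic restrictions on
planning instances, called P (post-unique), U (unary), B (binary) and S
(single-valued), and B\"ackstr\"om and Nebel (1995) studied the classical
complexity of their combinations. Downey, Fellows and Stege (1999) began the
parameterized study of planning, with the plan length $k$ as parameter.
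B\"ackstr\"om, Chen, Jonsson, Ordyniak and Szeider (2012) joined these two
lines of work in the following result.

\begin{classification}
Let $R\subseteq\{P,U,B,S\}$. Parameterized by plan length, $R$-\BP\ is
in \FPT\ if $P\in R$, is \W{1}-complete if $P\notin R$ and $U\in R$, and is
\W{2}-complete if $P,U\notin R$.
\end{classification}

Their proof consists of two hardness reductions and three upper bounds.
Membership in \W{2} comes from simulating a plan by a recursively defined
first-order formula and applying the model-checking characterization of the
W-hierarchy (Flum and Grohe 2006). For membership in \W{1}, the universal
quantifiers of this formula are removed with the help of guessed variables
and dummy elements. Tractability comes from an analysis of a modified
McAllester--Rosenblitt planner. The closest later work we know of is the
journal version by B\"ackstr\"om, Jonsson, Ordyniak and Szeider (2015). It
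keeps the two reductions and the model-checking approach, but replaces the
planner with a simpler search over subsequences of a plan. Kronegger,
Pfandler and Pichler (2013) analysed many other parameters for
\textsc{Strips}.

We derive all three upper bounds from one inclusion between sets. Let
$\conf(a,b)$ be the set of preconditions of $b$ that are contradicted by an
effect of $a$, and treat the initial state and the goal as a first and a last
action. A sequence is then a plan exactly when
\[
\conf(a_i,a_j)\subseteq \eff(a_{i+1})\cup\dots\cup\eff(a_{j-1})
\qquad\text{for all } i<j .
\]
This condition does not mention states. It is a set of clauses about the $k$
chosen actions, which gives membership in \W{2}. Under U the right-hand side
has at most $k$ elements, so only $k+1$ elements of the left-hand side need
testing, which gives membership in \W{1}. Under P a missing element names the
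action that has to be added, which gives a search tree with at most $k!$
leaves. The two reductions go directly to the satisfiability problems that
define the classes. For \W{1}-hardness we let one end of an edge switch a
variable on and the other end switch it off. The correctness proof then needs
one count, where the earlier construction needs five tight counts and an
analysis of the equality case (B\"ackstr\"om et al.\ 2015, Theorem~2).

Several ingredients are not ours. The inclusion is the totally ordered case
of the ``white knight'' truth criterion of Chapman (1987). Mali and
Kambhampati (1999) built SAT encodings on that criterion, following the causal
encodings of Kautz, McAllester and Selman (1996). From B\"ackstr\"om et al.\
(2012) we take the \W{2}-hardness reduction unchanged, the padding with an
empty action, the idea of a goal that forces variables to be reset, and the
observation that under U a usable precondition differs from the initial state
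in at most $k$ places. From B\"ackstr\"om et al.\ (2015) we take the idea of
branching on where to put the unique action that supplies a missing value.
Their Theorem~3, on actions with three effects, also uses one goal variable
for each pair of vertex classes, as we do. Our contribution is the common
short derivation of the upper bounds, together with the smaller hardness
construction.

Sections~2 and~3 fix the terminology. Section~4 contains the lower bounds and
Section~5 the upper bounds. Section~6 assembles the classification, and
Section~7 comments on the scope of the proofs.

\section{Parameterized Complexity}

We follow Downey and Fellows (1999). A problem with instance size $n$ and
parameter $k$ belongs to \FPT\ if it is decidable in time $f(k)n^{O(1)}$ for
a computable $f$. A \emph{parameterized reduction} is a many-one reduction
that runs within such a time bound and keeps the new parameter below a
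computable function of $k$. The \emph{weight} of a truth assignment is its
number of true variables. Our reductions in Section~5 have the following
target.

\begin{quote}
\textsc{Weighted CNF Satisfiability}\\
\emph{Instance:} A CNF formula $F$ and an integer $r$.\\
\emph{Parameter:} $r$.\\
\emph{Question:} Is $F$ satisfied by some assignment of weight exactly $r$?
\end{quote}

\noindent
This problem is in \W{2}, and it is in \W{1} when clauses have at most four
literals. Both facts hold by the definition of the classes through weighted
circuit satisfiability, since these formulas are bounded-depth circuits of
weft two and one, respectively.

We use the usual encoding of finite choices. Suppose there are $r$
\emph{unknowns}, each with an explicitly listed range. For every unknown $z$
and every value $c$ in its range, take a Boolean variable $[z=c]$, and add the
\emph{choice clauses} $\neg[z=c]\vee\neg[z=c']$ for $c\ne c'$. The assignments
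of weight $r$ that satisfy these clauses are precisely the ways of giving each
unknown one value. A condition on at most four unknowns is expressed by
clauses with at most four literals, one for each tuple of values that violates
it.

\section{Planning Framework}

Let $V$ be a finite set of variables and $D$ a finite domain. A \emph{fact} is
a pair $(v,x)\in V\times D$, also written $v=x$. A \emph{partial state} is a
set of facts with at most one fact for each variable, and a \emph{state} has
exactly one for each. A \emph{\SAS\ instance}
$\mathbb P=\langle V,D,A,I,G\rangle$ has a finite set $A$ of actions, an
initial state $I$ and a partial state $G$, the goal. An action $a$ comes with
two partial states, $\pre(a)$ and $\eff(a)$, whose elements are its
\emph{preconditions} and \emph{effects}. It is \emph{valid} in a state $s$ if
$\pre(a)\subseteq s$. Applying it \emph{writes} $x$ to $v$ for every
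$(v,x)\in\eff(a)$ and leaves the other variables alone. A \emph{plan} is a
sequence of actions that leads from $I$ to a state containing $G$, with each
action valid when it is applied.

\begin{quote}
\BP\\
\emph{Instance:} A \SAS\ instance $\mathbb P$ and an integer $k\ge1$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Is there a plan for $\mathbb P$ with at most $k$ steps?
\end{quote}

\noindent
The problem $R$-\BP\ admits only the instances that obey every restriction in
$R$, where the restrictions are these.
\begin{quote}
\begin{description}
\item[P:] No fact is an effect of two different actions.
\item[U:] Every action has exactly one effect.
\item[B:] The domain has two elements.
\item[S:] For each variable $v$, the actions that have a precondition on $v$
but no effect on $v$ all require the same value of $v$.
\end{description}
\end{quote}

\section{Hardness Results}

In both constructions $D=\{0,1\}$ and all variables are initially $0$. The
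first is due to B\"ackstr\"om et al.\ (2012) and is included for completeness.
It starts from a \W{2}-complete problem (Downey and Fellows 1999).

\begin{quote}
\textsc{Hitting Set}\\
\emph{Instance:} A family $C$ of subsets of a finite set $X$, and an integer
$k\ge 1$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Does some set of at most $k$ elements of $X$ meet every
member of $C$?
\end{quote}

\begin{theorem}\label{thm:hard2}
$\{B,S\}$-\BP\ is \W{2}-hard, already for actions without preconditions.
\end{theorem}

\begin{proof}
Take the members of $C$ as variables, with the goal that all of them be $1$.
For each $x\in X$ take an action without preconditions that writes $1$ to all
members containing $x$. Restrictions B and S hold, and a sequence of actions
is a plan exactly when the corresponding elements meet every member of $C$.
\end{proof}

The second construction starts from a \W{1}-complete problem (Pietrzak 2003).

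\begin{quote}
\textsc{Partitioned Clique}\\
\emph{Instance:} A graph $H$ whose vertices are partitioned into independent
sets $X_1,\dots,X_k$, where $k\ge2$.\\
\emph{Parameter:} $k$.\\
\emph{Question:} Does $H$ contain a clique on $k$ vertices (necessarily one
from each $X_i$)?
\end{quote}

\begin{theorem}\label{thm:hard1}
$\{U,B,S\}$-\BP\ is \W{1}-hard, already for actions with at most one
precondition.
\end{theorem}

\begin{proof}
The variables are the vertices of $H$, the edges of $H$, and one variable
$g_{ij}$ for each pair $1\le i<j\le k$. The goal is that every $g_{ij}$ is $1$
and every edge is $0$. Each vertex $u$ has an action with no precondition and
the effect $u=1$. Each edge $e=\{u,w\}$, where $u\in X_i$, $w\in X_j$ and
$i<j$, has three actions, shown as precondition $\Rightarrow$ effect:
\[
u=1\ \Rightarrow\ e=1,\qquad\quad
e=1\ \Rightarrow\ g_{ij}=1,\qquad\quad
w=1\ \Rightarrow\ e=0 .
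\]
Restrictions U and B hold, and so does S, since every precondition requires
the value $1$. Let $k'=k+3\binom k2$.

Given a $k$-clique, apply the actions of its vertices and then, for each of
its edges, the three actions in the order shown. This is a plan with $k'$
steps.

Conversely, take a plan with at most $k'$ steps. For each pair $i<j$, the
variable $g_{ij}$ is set by the middle action of some edge $e_{ij}$ between
$X_i$ and $X_j$. This edge is $1$ at that moment and $0$ at the beginning and
the end. So all three of its actions occur in the plan, and hence so do the
actions of both its endpoints. The edges $e_{ij}$ account for $3\binom k2$
steps, which leaves at most $k$ for vertex actions. Thus $\binom k2$ distinct
edges have at most $k$ endpoints in total, and they form a $k$-clique.
\end{proof}

\section{Membership Results}

Fix an instance $\langle\mathbb P,k\rangle$ of size $n$. We use three
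auxiliary actions, which do not belong to $A$ and are not subject to the
restrictions. The action $a_I$ has effects $I$ and no preconditions, $a_G$ has
preconditions $G$ and no effects, and the \emph{blank} $\eps$ has neither. A
\emph{candidate} is a sequence $a_0,\dots,a_{k+1}$ with
\[
a_0=a_I,\qquad a_1,\dots,a_k\in A\cup\{\eps\},\qquad a_{k+1}=a_G .
\]
It is a \emph{solution} if deleting the auxiliary actions leaves a plan. So a
solution exists if and only if there is a plan with at most $k$ steps. For any
two actions $a$ and $b$, let
\[
\conf(a,b)=\{\,(v,x)\in\pre(b)\mid (v,y)\in\eff(a)\text{ for some }y\ne x\,\}.
\]

\begin{lemma}\label{lem:between}
A candidate is a solution if and only if, for all $0\le i<j\le k+1$,
\begin{equation}\label{eq:between}
\conf(a_i,a_j)\ \subseteq\ \bigcup_{i<l<j}\eff(a_l).
\end{equation}
\end{lemma}

\begin{proof}
Apply the actions in order, ignoring validity. The candidate is a solution
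exactly when every precondition $(v,x)$ of every $a_j$ holds just before step
$j$. As $a_0$ writes to all variables, $(v,x)$ holds at that point if and only
if the last write to $v$ before step $j$ writes $x$. Equivalently, each write
of another value to $v$ at a step $i<j$ is followed by a write of $x$ to $v$
at a step $l$ with $i<l<j$. This is what (\ref{eq:between}) says.
\end{proof}

\subsection{Weighted Satisfiability}

In this subsection $a_0,\dots,a_{k+1}$ are unknowns in the sense of Section~2.
The first has range $\{a_I\}$, the last has range $\{a_G\}$, and the others
have range $A\cup\{\eps\}$.

\begin{theorem}\label{thm:w2}
\BP\ belongs to \W{2}.
\end{theorem}

\begin{proof}
Take the choice clauses and, for all $i<j$, all values $a$ of $a_i$ and $b$ of
$a_j$, and all $f\in\conf(a,b)$, the clause
\[
\neg[a_i=a]\ \vee\ \neg[a_j=b]\ \vee
\bigvee_{i<l<j}\ \ \bigvee_{c\in A:\ f\in\eff(c)}[a_l=c].
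\]
These clauses spell out (\ref{eq:between}), so the satisfying assignments of
weight $k+2$ are exactly the solutions. The formula is built in time
polynomial in $n+k$.
\end{proof}

\begin{theorem}\label{thm:w1}
For every fixed $m$, \BP\ with at most $m$ effects per action belongs to
\W{1}. In particular, $\{U\}$-\BP\ does.
\end{theorem}

\begin{proof}
Order the facts arbitrarily. The right-hand side of (\ref{eq:between}) has at
most $mk$ elements. Hence (\ref{eq:between}) holds if and only if the
right-hand side contains the $t$-th element of $\conf(a_i,a_j)$ for every
$t\le mk+1$ for which that element exists. Indeed, if $\conf(a_i,a_j)$ has at
most $mk$ elements then all are tested, and otherwise both statements are
false.

For all $i<j$ and $1\le t\le mk+1$, add an unknown $p_{ijt}$ with range
$\{1,\dots,k\}$, meant to point to a step that supplies this element. For each
$l\in\{1,\dots,k\}$ impose the condition
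\begin{quote}
if $p_{ijt}=l$ and $\conf(a_i,a_j)$ has a $t$-th element $f$, then $i<l<j$ and
$f\in\eff(a_l)$.
\end{quote}
By the first paragraph and Lemma~\ref{lem:between}, a candidate is a solution
if and only if the pointers can be chosen to meet all these conditions. Each
condition involves only $p_{ijt}$, $a_i$, $a_j$ and $a_l$. Together with the
choice clauses we therefore obtain, in time polynomial in $n+k$, a formula
with at most four literals per clause. The required weight is the number of
unknowns, $k+2+\binom{k+2}{2}(mk+1)$.
\end{proof}

\subsection{Filling in Blanks}

\begin{theorem}\label{thm:fpt}
$\{P\}$-\BP\ can be decided in time $k!\,(n+k)^{O(1)}$, and so belongs to
\FPT.
\end{theorem}

\begin{proof}
Start from the candidate with $k$ blanks. If the current candidate satisfies
(\ref{eq:between}) for all $i<j$, accept. Otherwise pick $i<j$ and a fact
$f\in\conf(a_i,a_j)$ that is missing from the right-hand side. By P, at most
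one action $c\in A$ has the effect $f$. If there is one, then for each blank
recurse on the candidate in which that blank is replaced by $c$. Reject if no
branch accepts. A candidate at depth $r$ has $k-r$ blanks, so the search tree
has depth at most $k$ and at most $k!$ leaves. Each node takes polynomial
time.

By Lemma~\ref{lem:between}, only solutions are accepted. Conversely, let
$b_0,\dots,b_{k+1}$ be a solution, and call a candidate \emph{good} if
$a_l\in\{b_l,\eps\}$ for all $l$. The root is good, so it suffices to show
that a good candidate that is not accepted has a good child. Since
$f\in\conf(a_i,a_j)$, neither $a_i$ nor $a_j$ is blank, and thus
$f\in\conf(b_i,b_j)$. Lemma~\ref{lem:between} gives an $l$ with $i<l<j$ and
$f\in\eff(b_l)$, so $c$ exists and equals $b_l$. As $f\notin\eff(a_l)$, we
have $a_l\ne b_l$, and so $a_l$ is blank. Replacing it by $c$ gives a good
child.
\end{proof}

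\section{Summary of Results}

\begin{proof}[Proof of the Classification Theorem]
Adding restrictions preserves upper bounds, and removing them preserves
hardness. If $P\in R$, Theorem~\ref{thm:fpt} applies. If $P\notin R$ and
$U\in R$, then $\{U\}\subseteq R\subseteq\{U,B,S\}$, and
Theorems~\ref{thm:hard1} and~\ref{thm:w1} give \W{1}-completeness. If
$P,U\notin R$, then $R\subseteq\{B,S\}$, and Theorems~\ref{thm:hard2}
and~\ref{thm:w2} give \W{2}-completeness.
\end{proof}

The same theorems give the \W{1} and \W{2} results of B\"ackstr\"om et al.\
(2012) for bounds on the numbers of preconditions and effects, the
restrictions studied by Bylander (1994). With arbitrarily many effects, the
problem is \W{2}-complete under any bound on the preconditions. With at most
$m$ effects, for fixed $m\ge1$, it is in \W{1}, and it is \W{1}-complete as
soon as one precondition is allowed. The earlier proof for $m>1$ passes
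through a further reduction to unary actions, which Theorem~\ref{thm:w1} makes
unnecessary.

\section{Discussion}

Each of the two useful restrictions enters the upper bounds at a single point.
Restriction U limits how many facts an action supplies, and restriction P
limits how many actions supply a fact. Either limit can be relaxed. The
reduction in Theorem~\ref{thm:w1} remains a parameterized reduction when the
parameter is $k+m$. If every fact is an effect of at most $d\ge1$ actions, the
search in Theorem~\ref{thm:fpt} can also branch on the choice of $c$. It then
takes time $d^k\,k!\,(n+k)^{O(1)}$, however many preconditions the actions
have.

The original proof of Theorem~\ref{thm:fpt} has a by-product that ours does
not have: it shows that one particular partial-order planner, slightly
modified, is a fixed-parameter algorithm under P. The classification does not
depend on that fact. We have also left aside the additional results of the
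journal version, on kernels and on actions with no preconditions and a fixed
number of effects.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\small
\item B\"ackstr\"om, C.; Chen, Y.; Jonsson, P.; Ordyniak, S.; and Szeider, S.
2012. The complexity of planning revisited -- a parameterized analysis. In
\emph{Proc.\ AAAI 2012}. arXiv:1208.2566.

\item B\"ackstr\"om, C.; Jonsson, P.; Ordyniak, S.; and Szeider, S. 2015. A
complete parameterized complexity analysis of bounded planning. \emph{Journal
of Computer and System Sciences} 81(7):1311--1332. Theorem numbers refer to
arXiv:1310.7828.

\item B\"ackstr\"om, C., and Klein, I. 1991. Planning in polynomial time: the
SAS-PUBS class. \emph{Computational Intelligence} 7:181--197.

\item B\"ackstr\"om, C., and Nebel, B. 1995. Complexity results for \SAS\
planning. \emph{Computational Intelligence} 11:625--655.

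\item Bylander, T. 1994. The computational complexity of propositional STRIPS
planning. \emph{Artificial Intelligence} 69:165--204.

\item Chapman, D. 1987. Planning for conjunctive goals. \emph{Artificial
Intelligence} 32:333--377.

\item Downey, R. G., and Fellows, M. R. 1999. \emph{Parameterized Complexity}.
Springer.

\item Downey, R. G.; Fellows, M. R.; and Stege, U. 1999. Parameterized
complexity: a framework for systematically confronting computational
intractability. In \emph{Contemporary Trends in Discrete Mathematics}, DIMACS
Series 49, 49--99.

\item Flum, J., and Grohe, M. 2006. \emph{Parameterized Complexity Theory}.
Springer.

\item Kautz, H.; McAllester, D.; and Selman, B. 1996. Encoding plans in
propositional logic. In \emph{Proc.\ KR 1996}.

\item Kronegger, M.; Pfandler, A.; and Pichler, R. 2013. Parameterized
complexity of optimal planning: a detailed map. In \emph{Proc.\ IJCAI 2013}.

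\item Mali, A. D., and Kambhampati, S. 1999. On the utility of plan-space
(causal) encodings. In \emph{Proc.\ AAAI 1999}.

\item Pietrzak, K. 2003. On the parameterized complexity of the fixed alphabet
shortest common supersequence and longest common subsequence problems.
\emph{Journal of Computer and System Sciences} 67(4):757--771.
\end{list}

\end{document}
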